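# When Delete-One Cross-Validation Converges to IMSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Plutowski, Sakata and White proved that delete-one cross-validation of a least-squares network converges with probability one to Integrated Mean Squared Error (IMSE) plus noise variance, provided the optimal weights are unique. We determine what happens without this proviso. Under a smoothness condition met by the usual feedforward networks, convergence holds if and only if the optimal input-output function is unique. With neither smoothness nor uniqueness, the upper limit of the cross-validation measure is almost surely at most three times the correct value, and three is the best constant. We also compute this upper limit exactly under a nondegeneracy condition, and determine how many examples must be deleted to restore convergence.

## 1 Summary

Consider a network with a compact weight space, trained by least squares on $N$ examples. Let $C_N$ be the delete-one cross-validation measure, $Q_N$ the expected squared error of the trained network, and $\lambda^*$ the smallest expected squared error that the architecture allows. The quantity to be estimated is $E[Q_N]=IMSE_N+\sigma^2$, which tends to $\lambda^*$.

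Plutowski, Sakata and White [1, Theorem 4] show that $C_N-E[Q_N]\to0$ almost surely when there is only one optimal weight vector. Interchangeable or redundant hidden units violate this hypothesis. Without it, they obtain $\liminf C_N\ge\lambda^*$ [1, Theorem 3]. We keep their other assumptions and prove the following.

* **A necessary and sufficient condition.** Convergence holds whenever all optimal weights compute the same function. If the network is Hölder continuous in its weights, subject to a moment condition, then in every other case $C_N$ diverges with probability one (Theorem 2). A single tanh unit fitted to a parabola is enough for divergence. Theorem 1 gives an exact criterion that needs no smoothness.
* **A sharp universal bound.** With no added assumption, $\lambda^*=\liminf C_N\le\limsup C_N\le3\lambda^*$ almost surely. The constant 3 cannot be lowered (Theorem 3).
* **The exact upper limit.** Under a nondegeneracy condition, $\limsup C_N$ is the expected maximum of the squared errors of three optimal networks, maximized over the choice of the three (Theorem 4).
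* **A remedy.** Deleting any fixed number of examples fails in the same cases as deleting one. Convergence always holds if the numbers deleted and retained both grow (Theorem 5).

Sufficiency of a unique optimal function is a modest extension of [1]. The main work lies in the necessity and in the upper limit.

## 2 Definitions

Assumptions 1 through 5 are those of [1], written for one architecture.

### 2.1 Learning Task

An example is a pair $Z=(X,Y)$ with input $X$ in a Borel set $\mathbf X\subset\Re^r$ and a scalar target $Y$. Write $P$ for the law of $Z$ and $\mu$ for the law of $X$.

**Assumption 1** *The examples $Z_1,Z_2,\dots$ are independent with law $P$.*

**Assumption 2** *$Y$ is square integrable.*

Put $Z^N=(Z_1,\dots,Z_N)$, $g(X)=E(Y|X)$ and $\varepsilon=Y-g(X)$.

**Assumption 3** *$E(\varepsilon^2|X)$ equals a constant $\sigma^2>0$.*

### 2.2 Network Model

**Assumption 4** *The weight space $\mathbf W\subset\Re^p$ is compact. The output $f^p(x,w)$ is measurable in $x$ and continuous in $w$.*

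**Assumption 5** *$D(x)=\sup_w|f^p(x,w)|$ satisfies $E[D(X)^2]<\infty$.*

Let $\mathbf F=\{f^p(\cdot,w):w\in\mathbf W\}$, regarded as a subset of $L^2(\mu)$ with norm $\|\cdot\|$. The following lemma lets us work with functions in place of weights.

**Lemma 1** *Let Assumptions 4 and 5 hold. Then $\mathbf F$ is compact. For $x$ outside a single $\mu$-null set, $f^p(x,w)$ depends on $w$ only through the element $f=f^p(\cdot,w)$ of $\mathbf F$, and $f\mapsto f(x)$ is continuous on $\mathbf F$.*

We discard this null set. For $z=(x,y)$ define
$$\ell_f(z)=(y-f(x))^2,\qquad \lambda(f)=E[\ell_f(Z)]=\sigma^2+\|g-f\|^2 .$$
The losses lie between $0$ and the integrable function $B(z)=2y^2+2D(x)^2$. Let $\lambda^*=\min\lambda$, and let $\mathbf F^*=\{f:\lambda(f)=\lambda^*\}$ be the compact set of *optimal functions*.

The next condition is used only where it is named.

**Assumption S** *There are $\alpha\in(0,1]$ and a function $\Gamma$ with $E[\Gamma(X)^2(|Y|+D(X))^2]<\infty$ such that*
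$$|f^p(x,w)-f^p(x,w')|\le\Gamma(x)\,|w-w'|^\alpha\quad\text{for all }x,w,w'.$$

For a feedforward network of any depth with Lipschitz activations, such as tanh or ReLU, we may take $\alpha=1$ with $\Gamma$ and $D$ at most a constant times $1+|x|$. Assumption S then follows from Assumption 2 if the inputs are bounded.

### 2.3 Least-Squares Estimator

Let
$$L_N(f)=\sum_{i=1}^N\ell_f(Z_i),\qquad \Delta_N(f)=L_N(f)-\min_{\mathbf F}L_N .$$
Fix any measurable least-squares rule; one exists by [1, Lemma 1]. Let $\hat f_N$ be the function it fits to $Z^N$, and $\hat f_{N,-i}$ the function it fits when $Z_i$ is removed. The *near-minimizers* at level $t$ are
$$\mathbf F_N(t)=\{f\in\mathbf F:\Delta_N(f)\le t\}.$$
The tolerance $t$ applies to the total squared error, not to its average.

## 3 Integrated Mean Squared Error

Define $IMSE_N=E\|g-\hat f_N\|^2$ and $Q_N=\lambda(\hat f_N)$. The uniform law of large numbers gives $Q_N\to\lambda^*$ almost surely. Since $\lambda$ is bounded,
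$$E[Q_N]=IMSE_N+\sigma^2\to\lambda^*. \tag{1}$$
An estimate of $IMSE_N+\sigma^2$ is therefore strongly consistent exactly when it tends to $\lambda^*$ almost surely.

## 4 Cross-Validation

The delete-one measure is
$$C_N=\frac1N\sum_{i=1}^N\ell_{\hat f_{N,-i}}(Z_i).$$
It satisfies $E[C_N]=E[Q_{N-1}]$ [1, Proposition 1].

Work on empirical risk minimizers since [1] has mostly concerned convergence in probability, which does not require uniqueness [2, 3]. In the same sense, the set of near-minimizers over a Donsker class has vanishing diameter [4]. The trouble that ties can cause is familiar from the majority rule, whose cross-validation error is analyzed in [5]. For finite classes of classifiers with several optima, replacing one example changes the loss with probability of order $N^{-1/2}$ [6]. Strong laws for sets of minimizers are studied in [7, 8], and Schötz [7] uses Pólya's recurrence theorem to find their limit points in a product example.

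The contrast between recurrence in two dimensions and transience in three also underlies our results. Here, however, the relevant processes are differences of minima over infinite nonconvex sets, and are not random walks. We know of no earlier necessary and sufficient condition for strong convergence of $C_N$ in this setting, and of no earlier universal bound on its upper limit.

## 5 Strong Convergence and Near Ties

We begin by bounding $C_N$ in terms of the near-minimizers. For nonempty compact $A\subset\mathbf F$, put
$$\Phi(A)=E\Big[\max_{f\in A}\ell_f(Z)\Big].$$

**Lemma 2** *Let Assumptions 1 through 5 hold. With probability one, all of the following are true.*

1. *$\liminf C_N=\lambda^*$. For each $t$, every limit point of a sequence $f_N\in\mathbf F_N(t)$ lies in $\mathbf F^*$.*
2. *Suppose that along a subsequence $f_{a,N}\to f_a$ and $\Delta_N(f_{a,N})\to s_a<\infty$ for $a=0,\dots,k$. Then along it*
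$$\liminf C_N\ge E\Big[\max_a\{\ell_{f_a}(Z)-s_a\}\Big].$$
3. *Every subsequence has a further subsequence along which, for each integer $t\ge1$, $\mathbf F_N(t)$ converges in Hausdorff distance to a compact set $H_t\subset\mathbf F^*$, and $\limsup C_N\le\sup_t\Phi(H_t)$.*

Part 2 detects only ties with small gaps $s_a$. The next theorem shows that ties with any bounded gap, between functions that stay apart, destroy convergence if they recur.

**Theorem 1 (Criterion for Convergence w.p. 1)** *Let Assumptions 1 through 5 hold. Exactly one of the following is true, and which one does not depend on the least-squares rule.*

1. *Almost surely, $\operatorname{diam}\mathbf F_N(t)\to0$ for every $t$, and $C_N-E[Q_N]\to0$.*
2. *Almost surely, $\operatorname{diam}\mathbf F_N(t)\not\to0$ for some $t$, and $\limsup C_N>\liminf C_N=\lambda^*$.*

## 6 Recurrence of Near Ties

To apply Theorem 1 we need to know which near ties recur. Write $\ell(z)$ for the function $f\mapsto\ell_f(z)$. Then $\ell(Z)$ is a random element of the separable Banach space $C(\mathbf F)$, with norm $\|\cdot\|_\infty$. Let $\mathcal K$ be the support of its law.

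Let $\mathbf X_1$ be the set of inputs $x$ for which $\ell(x,y)\in\mathcal K$ for at least two values of $y$. Almost surely $\ell(Z)\in\mathcal K$, and the conditional law of $Y$ is nondegenerate. Hence $\mu$-almost every $x$ lies in $\mathbf X_1$.

Let $V\subset C(\mathbf F)$ be the linear span of the constants and the functions $\kappa-\lambda$, $\kappa\in\mathcal K$. Let $V^*$ be the closure in $C(\mathbf F^*)$ of the restrictions of members of $V$.

**Lemma 3** *Let Assumptions 1 through 5 hold.*

1. *For $x\in\mathbf X_1$, both $f\mapsto f(x)$ and $f\mapsto f(x)^2$ belong to $V^*$.*
2. *If Assumption S holds, then for every $v\in V$ and $\delta>0$,*
$$\liminf_{N\to\infty}\ \Pr\Big(\inf_{c\in\Re}\big\|N^{-1/2}(L_N-N\lambda)-v-c\big\|_\infty<\delta\Big)>0 .$$

The next lemma is our main tool. It shows that the differences between the best fits in $k+1$ regions return to a bounded set much as a $k$-dimensional random walk does. Its upper bound adapts the chain argument for the Littlewood–Offord problem [9, 10] and the Bernoulli decomposition used for monotone functions in [11].

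**Lemma 4** *Let Assumptions 1 through 5 hold. Let $k\ge1$, $f_0,\dots,f_k\in\mathbf F$ and $x_1,\dots,x_k\in\mathbf X_1$ be such that the matrix $[f_a(x_j)-f_0(x_j)]_{a,j=1}^k$ is invertible. There are $\eta>0$ and $t_0<\infty$ with the following property. Take any closed sets $A_0,\dots,A_k$ with*
$$f_a\in A_a\subset\{f\in\mathbf F:\max_j|f(x_j)-f_a(x_j)|\le\eta\}, \tag{2}$$
*and let $T_N\in\Re^k$ have coordinates $\min_{A_a}L_N-\min_{A_0}L_N$, $a=1,\dots,k$.*

1. *For each $t$ there is $c$ such that, for all $N\ge0$ and $n\ge1$,*
$$\Pr(|T_{N+n}|_\infty\le t\mid Z^N)\le c\,n^{-k/2}.$$
2. *Suppose that $k\le2$ and Assumption S holds. Suppose there is $u\in V^*$ such that each $A_a$ contains a minimizer of $u$, and all minimizers of $u$ lie in the interior, relative to $\mathbf F$, of $\bigcup_aA_a$. Then almost surely, for infinitely many $N$,*
$$|T_N|_\infty\le t_0\quad\text{and}\quad\Delta_N(f)\ge N^{1/4}\ \text{ for all }f\notin\textstyle\bigcup_aA_a. \tag{3}$$

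Suitable inputs $x_1,\dots,x_k$ exist whenever $f_0,\dots,f_k$ are affinely independent in $L^2(\mu)$, because the vectors $(f_a(x)-f_0(x))_{a=1}^k$, $x\in\mathbf X_1$, then span $\Re^k$.

## 7 Strong Convergence of Delete-One Cross-Validation

We can now state the main result. It assumes nothing about the shape of $\mathbf F^*$, which may be a continuum, or about the curvature of $\lambda$.

**Theorem 2 (Convergence of Delete-One w.p. 1)** *Let Assumptions 1 through 5 hold. If $\mathbf F^*$ has one element, then*
$$C_N-E[Q_N]\to0\quad a.s.$$
*If $\mathbf F^*$ has more than one element and Assumption S holds, then almost surely $C_N$ has no limit, and $\limsup\,(C_N-E[Q_N])>0$.*

The first case includes every network that can represent $g$, however many redundant units it has. The second case arises in very simple problems.

**Example 1** Let $X$ be uniform on $[-1,1]$ and $g(x)=x^2$. Let $f^p(x,w)=w_1+w_2\tanh(w_3x+w_4)$ with $\mathbf W=[-1,1]^4$. For any noise satisfying Assumption 3, $C_N$ diverges almost surely.

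Assumption S cannot simply be omitted from the second statement.

**Example 2** Let $X$ be uniform on $[0,1]$, let $Y$ be an independent fair sign, and let $r_j$ be the Rademacher functions. Put $a_j=n^{-1/4}$ for $4^n\le j<4^{n+1}$, $n\ge1$. Let the weights $-1$, $0$ and $1/j$ ($j\ge4$) give the functions $-1$, $1$ and $1+a_jr_j$. Then Assumptions 1 through 5 hold and $\mathbf F^*=\{-1,1\}$, yet $C_N\to\lambda^*$ almost surely.

## 8 Upper Limit of Delete-One Cross-Validation

We next ask how large the error can be when convergence fails. There is a bound that involves neither the number of weights nor the size of $\mathbf F^*$.

**Theorem 3 (Factor of Three)** *Let Assumptions 1 through 5 hold. Then*
$$\lambda^*=\liminf_{N\to\infty}C_N\le\limsup_{N\to\infty}C_N\le3\lambda^*\quad a.s.$$
*No smaller constant is valid, even for finite weight spaces and Gaussian noise.*

Call $\mathbf F^*$ *nondegenerate* if distinct probability measures $\nu$ on $\mathbf F^*$ have distinct averages $\int f\,d\nu(f)$ in $L^2(\mu)$. For finite sets this is affine independence. It is automatic when $\mathbf F^*$ has at most three elements, since they lie on a sphere centered at $g$.

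**Theorem 4 (Exact Upper Limit)** *Let Assumptions 1 through 5 and S hold. Suppose that $\mathbf F^*$ is nondegenerate and that the conditional law of $Y$ given $X$ is almost surely atomless. Then*
$$\limsup_{N\to\infty}C_N=\max_{f_0,f_1,f_2\in\mathbf F^*}E\Big[\max_{a=0,1,2}(Y-f_a(X))^2\Big]\quad a.s.$$

These results settle what delete-one selection of an architecture guarantees in the limit.

**Corollary 1** *Let finitely many architectures $p$ satisfy Assumptions 1 through 5, with optimal errors $\lambda^*(p)$, and let $\hat p_N$ minimize $C_N(p)$. Almost surely, for all large $N$,*
$$\lambda^*(\hat p_N)\le3\min_p\lambda^*(p).$$
*The factor 3 is best possible. It can be replaced by 1 if some best architecture has a unique optimal function.*

## 9 Strong Convergence of Delete-$d$ Cross-Validation

For $I\subset\{1,\dots,N\}$, let $\hat f_{N,-I}$ be fitted without the examples indexed by $I$. Define
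$$C_{N,d}=\binom Nd^{-1}\sum_{|I|=d}\ \frac1d\sum_{i\in I}\ell_{\hat f_{N,-I}}(Z_i).$$

**Theorem 5** *Let Assumptions 1 through 5 hold.*

1. *For each fixed $d$, Theorems 1 and 2 hold with $C_{N,d}$ in place of $C_N$.*
2. *If $d_N\to\infty$ and $N-d_N\to\infty$, then $C_{N,d_N}-E[Q_N]\to0$ a.s.*

## 10 Conclusion

For the usual networks, uniqueness of the optimal function is exactly what makes delete-one cross-validation strongly consistent. When it fails, different functions come close to a tie infinitely often. At those times, deleting an example favors a function that predicts that example badly. Only ties of dimension at most two can recur, and this limits the overestimate to a factor of three.

The necessity in Theorem 2 uses the fact that the target is scalar. To see this, let $Y$ be uniform on $\{-1,1\}^3$ and let the network output a constant unit vector. Every weight is then optimal. The fitted vector is the direction of $\sum_{i\le N}Y_i$, whose length tends to infinity almost surely. All deleted fits therefore approach the full fit uniformly, and $C_N$ converges. We leave the case of two targets open.

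## Mathematical Appendix

We use two standard facts repeatedly.

**(U)** Let $\Theta$ be a compact metric space. Let $h(\theta,z)$ be continuous in $\theta$, measurable in $z$, and dominated by an integrable function of $z$. Then $Eh(\theta,Z)$ is continuous, and almost surely $N^{-1}\sum_{i\le N}h(\theta,Z_i)$ converges to it uniformly. The expected uniform error also tends to zero. This is the strong law in $C(\Theta)$ [12, Chapter 7].

**(R)** Let $E_N$ be events determined by $Z^N$, and let $G$ be a set of $n$-tuples of examples with positive probability. Almost surely, if infinitely many $E_N$ occur, then infinitely many occur with $(Z_{N+1},\dots,Z_{N+n})\in G$. This is Lévy's conditional Borel–Cantelli lemma, applied to each residue class of $N$ modulo $n$.

**Proof of Lemma 1** The map $w\mapsto f^p(\cdot,w)\in L^2(\mu)$ is continuous by dominated convergence. So $\mathbf F$ is compact and the map is a quotient map. The set of pairs $(w,w')$ with equal images has a countable dense subset. Outside one null set of inputs, $f^p(x,w)=f^p(x,w')$ on this subset, and by continuity on the whole set. For such $x$, the continuous function $f^p(x,\cdot)$ descends to a continuous function on $\mathbf F$. $\square$

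**Proof of Lemma 2** Since $\hat f_{N,-i}$ minimizes $L_N-\ell(Z_i)$, for every $f$ we have
$$\ell_{\hat f_{N,-i}}(Z_i)-\Delta_N(\hat f_{N,-i})\ge\ell_f(Z_i)-\Delta_N(f).$$
Using $\Delta_N\ge0$, and separately taking $f=\hat f_N$, we get
$$\ell_{\hat f_{N,-i}}(Z_i)\ge\max_f\{\ell_f(Z_i)-\Delta_N(f)\},\qquad\Delta_N(\hat f_{N,-i})\le B(Z_i). \tag{4}$$

*Part 1.* By (U), $L_N/N\to\lambda$ uniformly. This gives the claim about limit points. By (4), $C_N\ge L_N(\hat f_N)/N\to\lambda^*$, as in [1, Theorem 3]. Fatou's lemma and (1) give $E[\liminf C_N]\le\lim E[Q_{N-1}]=\lambda^*$. Hence $\liminf C_N=\lambda^*$ almost surely.

*Part 2.* By (4),
$$C_N\ge\frac1N\sum_i\max_a\{\ell_{f_{a,N}}(Z_i)-\Delta_N(f_{a,N})\}.$$
Apply (U) on $(\mathbf F\times[0,t])^{k+1}$ for all integers $k$ and $t$.

*Part 3.* The nonempty compact subsets of $\mathbf F$ form a compact space under Hausdorff distance. A diagonal argument gives the subsequence, and $H_t\subset\mathbf F^*$ by Part 1. By (4), $\hat f_{N,-i}\in\mathbf F_N(t)$ whenever $B(Z_i)\le t$. Therefore
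$$C_N\le\frac1N\sum_i\max_{f\in\mathbf F_N(t)}\ell_f(Z_i)+\frac1N\sum_iB(Z_i)1\{B(Z_i)>t\}.$$
Applying (U) on the space of compact subsets gives $\limsup C_N\le\Phi(H_t)+E[B1\{B>t\}]$ along the subsequence. Let $t\to\infty$. $\square$

**Proof of Theorem 1** Let $\mathcal E$ be the event that $\operatorname{diam}\mathbf F_N(t)\to0$ for all $t$. It does not involve the least-squares rule and is invariant under finite permutations of the examples. By the Hewitt–Savage law its probability is 0 or 1.

On $\mathcal E$, each $H_t$ in Lemma 2 is a single optimal function, so $C_N\to\lambda^*$. By (1) and Lemma 2(1), it remains to show that almost every sequence with $C_N\to\lambda^*$ lies in $\mathcal E$.

For distinct $f,f'\in\mathbf F^*$, the variable $\ell_f(Z)-\ell_{f'}(Z)$ has mean zero, and its conditional variance given $X$ is $4\sigma^2(f(X)-f'(X))^2$. It therefore takes each sign with positive probability.

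*Step 1.* Fix a sequence on which Lemma 2 holds and $C_N\to\lambda^*$. We claim that, for every compact $K\subset\mathcal K$,
$$\|\hat f_{N+1}-\hat f_N\|\to0\quad\text{along those }N\text{ with }\ell(Z_{N+1})\in K. \tag{5}$$
The definitions give
$$\Delta_N(\hat f_{N+1})+\Delta_{N+1}(\hat f_N)=\ell_{\hat f_N}(Z_{N+1})-\ell_{\hat f_{N+1}}(Z_{N+1}).$$
Both terms on the left are nonnegative, and the right side is bounded along the indices in (5). If (5) fails, then along a subsequence
$$\hat f_N\to f,\quad\hat f_{N+1}\to f',\quad\ell(Z_{N+1})\to\kappa\in K,\quad\Delta_N(\hat f_{N+1})\to s,\quad\Delta_{N+1}(\hat f_N)\to s',$$
where $f\ne f'$ are optimal and $s+s'=\kappa(f)-\kappa(f')$.

Lemma 2(2), applied at the times $N$, gives $E\max\{\ell_f,\ell_{f'}-s\}\le\lambda^*=E\ell_f$. Applied at the times $N+1$, it gives $E\max\{\ell_{f'},\ell_f-s'\}\le E\ell_{f'}$. Thus
$$\ell_{f'}(Z)-\ell_f(Z)\le s\quad\text{and}\quad\ell_f(Z)-\ell_{f'}(Z)\le s'\quad P\text{-a.s.} \tag{6}$$
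The first inequality forces $s>0$. The second extends to the support $\mathcal K$, so $s+s'=\kappa(f)-\kappa(f')\le s'$. This contradiction proves (5).

*Step 2.* Take distinct $f,f'\in\mathbf F^*$. By inner regularity there are $c>0$ and a compact $K\subset\mathcal K$ of positive probability on which $\kappa(f)-\kappa(f')>2c$. Since $K$ is equicontinuous, there is $\rho>0$ such that
$$\kappa(\varphi)-\kappa(\psi)\ge c\quad\text{whenever }\kappa\in K,\ \|\varphi-f\|\le2\rho,\ \|\psi-f'\|\le\rho. \tag{7}$$
The products of the open $\rho$-balls about $f$ and $f'$ cover the pairs of distinct optimal functions. Fix a countable subcover.

For a member of the subcover and an integer $t$, let $E_N$ be the event that $\|\hat f_N-f\|\le\rho$ and that some $\psi_N\in\mathbf F_N(t)$ has $\|\psi_N-f'\|\le\rho$. If $\mathcal E$ fails, then for some $t$ there are members of $\mathbf F_N(t)$ bounded away from $\hat f_N$ along a subsequence. By compactness and Lemma 2(1), one of these countably many sequences $E_N$ then occurs infinitely often.

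Choose an integer $n>t/c$. By (R), outside a null set, infinitely many occurrences of $E_N$ are followed by $\ell(Z_{N+1}),\dots,\ell(Z_{N+n})\in K$. If also $C_N\to\lambda^*$, then (5) gives $\|\hat f_{N+n}-f\|\le2\rho$ for all large such $N$. By (7),
$$L_{N+n}(\hat f_{N+n})-L_{N+n}(\psi_N)\ge-t+nc>0,$$
which contradicts the definition of $\hat f_{N+n}$. $\square$

**Proof of Lemma 3** *Part 1.* On $\mathbf F^*$, the function $\ell(x,y)-\lambda$ equals $f(x)^2-2yf(x)+y^2-\lambda^*$. Subtracting its versions for two values of $y$ shows that $f\mapsto f(x)$ lies in $V^*$. Hence so does $f\mapsto f(x)^2$.

*Part 2.* Fix $f_0\in\mathbf F$, put $Jv=v-v(f_0)$, and let $\xi=J(\ell(Z)-\lambda)$. As a random function on $\mathbf W$, $\xi$ is centered and vanishes at a fixed point. By Assumption S it is $\alpha$-Hölder with a square integrable coefficient. The Jain–Marcus theorem [13] states that such a random function on a compact subset of $\Re^p$ obeys the central limit theorem in $C(\mathbf W)$. Since $C(\mathbf F)$ is a closed subspace of $C(\mathbf W)$, $N^{-1/2}J(L_N-N\lambda)$ converges in law in $C(\mathbf F)$ to a centered Gaussian element with the covariance of $\xi$.

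The support $V_0$ of a centered Gaussian law on a separable Banach space is a closed linear subspace [14, Theorem 3.6.1]. If a continuous linear functional $\pi$ vanishes on $V_0$, then $\pi(\xi)$ has mean and variance zero. Thus $\pi(J(\kappa-\lambda))=0$ for every $\kappa\in\mathcal K$. By the Hahn–Banach theorem, $JV\subset V_0$. The open $\delta$-ball about $Jv$ therefore has positive Gaussian measure, and the portmanteau theorem gives the result. $\square$

**Proof of Lemma 4**

*Step 1: switching one example.* For each $j$ choose $y_j^+\ne y_j^-$ with $\kappa_j^\pm=\ell(x_j,y_j^\pm)\in\mathcal K$, and put $\beta_j=-2(y_j^+-y_j^-)$. Then $\kappa_j^+(f)-\kappa_j^-(f)$ equals $\beta_jf(x_j)$ plus a constant. The matrix
$$M=[\beta_j(f_a(x_j)-f_0(x_j))]_{a,j=1}^k$$
is invertible. Set $t_0=\max\{|Ms|_\infty:|s|_\infty\le1\}$.

For $0<\eta\le1$, the sets $O_j^\pm=\{z:\|\ell(z)-\kappa_j^\pm\|_\infty<\eta\}$ have positive probability. A *switch of type $j$* replaces an example in $O_j^-$ by one in $O_j^+$. It changes the total loss by at most $\Lambda=2+\max_j\|\kappa_j^+-\kappa_j^-\|_\infty$ in supremum norm.

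By (2), the change is within $(2+|\beta_j|)\eta$ of $\kappa_j^+(f_a)-\kappa_j^-(f_a)$ everywhere on $A_a$. The same is then true of the change in the minimum over $A_a$. So $T$ changes by $Me_j$, where $e_j$ is the $j$th unit vector, up to an error of at most $2(2+|\beta_j|)\eta$ in each coordinate. Fix $\eta$ so small that $M^{-1}T$ changes by $e_j$ up to an error of norm $|\cdot|_1$ at most $1/2$. Neither $\eta$ nor $t_0$ depends on the sets $A_a$.

*Step 2: a representation of the sample.* Let $P_j^\pm=P(\cdot\,|O_j^\pm)$. For small $\theta>0$ there is a probability measure $P_0$ such that
$$P=(1-k\theta)P_0+\theta\sum_{j=1}^k\tfrac12(P_j^++P_j^-).$$
Independently of $Z^N$, generate $Z_{N+1},\dots,Z_{N+n}$ as follows.

* Give each index, independently, type $j\in\{1,\dots,k\}$ with probability $\theta$ each, and type 0 otherwise. Let $n_j$ count the indices of type $j$.
* For each index of type 0, draw its example from $P_0$. For each index of type $j\ge1$, draw one candidate from $P_j^+$ and one from $P_j^-$.
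* Put the indices of each type $j\ge1$ in uniformly random order.

Let $\mathcal G$ be generated by these choices and $Z^N$. Given $\mathcal G$, draw independent $b_j\sim\mathrm{Binomial}(n_j,\frac12)$. The first $b_j$ indices of type $j$ receive their plus candidate, and the others their minus candidate. The plus indices form a uniformly random subset, so the resulting examples are independent with law $P$.

Given $\mathcal G$, we have $M^{-1}T_{N+n}=\Psi(b)$ for a function $\Psi$ on the box $\prod_j\{0,\dots,n_j\}$. Raising $b_j$ by one is a switch of type $j$, so
$$|\Psi(b+e_j)-\Psi(b)-e_j|_1\le\tfrac12. \tag{8}$$

*Step 3: proof of Part 1.* Summing (8) along a shortest lattice path gives
$$|\Psi(b')-\Psi(b)|_1\ge\tfrac12|b'-b|_1 .$$
Hence the number of $b$ with $|M\Psi(b)|_\infty\le t$ is bounded in terms of $M$ and $t$. If all $n_j\ge\theta n/2$, each such $b$ has conditional probability $O(n^{-k/2})$. The probability that some $n_j<\theta n/2$ is exponentially small and does not depend on $Z^N$. Part 1 follows.

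*Step 4: a lower bound.* Assume the hypotheses of Part 2. Let $A'$ be the complement in $\mathbf F$ of the interior of $\bigcup_aA_a$, and read a minimum over the empty set as $+\infty$. Let $E_N$ be the event
$$|T_N|_\infty\le t_0,\qquad\min_{A'}L_N-\min_{A_0}L_N\ge N^{1/4}.$$
It implies (3). We show that for some $c'>0$ and all large $N$,
$$\Pr(E_N)\ge c'N^{-k/2}. \tag{9}$$

Let $u^*=\min u$. By compactness, $u\ge u^*+\gamma$ on $A'\cap\mathbf F^*$ for some $\gamma>0$. Put $c_1=12\max\{|M^{-1}s|_1:|s|_\infty\le1\}$, and choose $\delta>0$ with
$$(6+2\Lambda c_1)\delta<\gamma .$$
Take $v\in V$ with $|v-u|<\delta$ on $\mathbf F^*$. For every compact $A\subset\mathbf F$, continuity and compactness give
$$\min_A\{\sqrt N(\lambda-\lambda^*)+v\}\to\min_{A\cap\mathbf F^*}v .$$
Consider the event in Lemma 3(2) for large $N$. On it, after subtraction of a common constant, each $N^{-1/2}\min_{A_a}L_N$ is within $3\delta$ of $u^*$, while $N^{-1/2}\min_{A'}L_N$ is at least $u^*+\gamma-3\delta$. So there is $q>0$ such that, for large $N$, with probability at least $2q$,
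$$|T_N|_\infty\le6\delta\sqrt N,\qquad\min_{A'}L_N-\min_{A_0}L_N\ge(\gamma-6\delta)\sqrt N. \tag{10}$$

Now generate all of $Z_1,\dots,Z_N$ by Step 2. By Chebyshev's inequality there is $c_2$ such that, for large $N$, with probability at least $q$, (10) holds together with
$$n_j\ge\theta N/2,\qquad|b_j-n_j/2|\le c_2\sqrt N\qquad(j=1,\dots,k).$$

Starting from such a $b$, proceed as follows. While some coordinate has $|\Psi_j|\ge1$, change $b_j$ by one in the direction opposite to the sign of $\Psi_j$. By (8), each move lowers $|\Psi|_1$ by at least $1/2$. By (10), there are at most $c_1\delta\sqrt N$ moves, so for large $N$ the path stays in the box.

At the final point $b'$ we have $|M\Psi(b')|_\infty\le t_0$. Each move changes $\min_{A'}L_N-\min_{A_0}L_N$ by at most $2\Lambda$. At $b'$ this difference is therefore at least $(\gamma-6\delta-2\Lambda c_1\delta)\sqrt N$, which exceeds $N^{1/4}$ for large $N$.

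Consequently the following $\mathcal G$-measurable event has probability at least $q$: all $n_j\ge\theta N/2$, and some $b'$ with $\max_j|b'_j-n_j/2|\le(c_2+c_1\delta)\sqrt N$ produces a sample in $E_N$. By Stirling's formula, each such $b'$ has conditional probability at least a positive constant times $N^{-k/2}$. This proves (9).

*Step 5: proof of Part 2.* Let $S_J=\sum_{N\le J}\Pr(E_N)$ and $s_J=\sum_{n\le J}n^{-k/2}$. Since $k\le2$, $s_J\to\infty$. By (9), $S_J\ge c's_J/2$ for large $J$. Part 1 gives
$$\sum_{N,N'\le J}\Pr(E_N\cap E_{N'})\le S_J(1+2cs_J).$$
The Kochen–Stone lemma [15] states that, when $S_J\to\infty$,
$$\Pr(E_N\text{ infinitely often})\ge\limsup_J\frac{S_J^2}{\sum_{N,N'\le J}\Pr(E_N\cap E_{N'})}.$$
The right side is positive. Each $E_N$ is symmetric in $Z_1,\dots,Z_N$, so the Hewitt–Savage law makes the probability one. $\square$

**Proof of Theorem 2** If $\mathbf F^*$ has one element, Lemma 2(1) gives $\operatorname{diam}\mathbf F_N(t)\to0$, and Theorem 1 applies.

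Otherwise choose $x\in\mathbf X_1$ at which the optimal functions do not all agree. Let $f_0$ minimize and $f_1$ maximize $f(x)$ over $\mathbf F^*$. By Lemma 3(1), the function
$$u(f)=-\Big(f(x)-\frac{f_0(x)+f_1(x)}2\Big)^2$$
belongs to $V^*$. Its minimizers are exactly the optimal functions with $f(x)\in\{f_0(x),f_1(x)\}$.

Apply Lemma 4 with $k=1$, $x_1=x$ and
$$A_a=\{f\in\mathbf F:|f(x)-f_a(x)|\le\eta'\},\qquad\eta'=\min\{\eta,(f_1(x)-f_0(x))/3\}.$$
The hypotheses of Part 2 hold. Whenever (3) occurs, $L_N$ attains its minimum in $A_0\cup A_1$, and so $\mathbf F_N(t_0)$ meets both sets. These sets are compact and disjoint, hence a positive distance apart. Thus $\operatorname{diam}\mathbf F_N(t_0)\not\to0$ almost surely, and the second case of Theorem 1 holds. $\square$

**Verification of Example 1** Assumption S holds because the inputs are bounded. The problem is invariant under $x\mapsto-x$, and each network function is continuous and monotone. A unique optimal function would therefore be even, hence constant, hence equal to $1/3$.

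However, the even part of $\tanh(x+1)$ is $\sinh2/(\cosh2+\cosh2x)$, which is strictly decreasing in $|x|$. So $\tanh(X+1)$ is negatively correlated with $X^2$. Subtracting a small positive multiple of its centered version from $1/3$ lowers the error and keeps the weights in $\mathbf W$. Thus $\mathbf F^*$ has more than one element, and Theorem 2 applies. $\square$

**Verification of Example 2** The outputs are bounded, and they are continuous in $w$ because $a_j\to0$. Also $\lambda(\pm1)=2$ and $\lambda(1+a_jr_j)=2+a_j^2$.

The values $r_j(X_i)$ are independent fair signs. The probability that no $j\in[4^N,4^{N+1})$ has $r_j(X_i)=-1$ for all $i\le N$ is at most $\exp(-3\cdot2^N)$. So almost surely, for all large $N$, some network equals $1-N^{-1/4}$ at every training input. Comparison with this network gives
$$\Delta_N(-1)\ge N^{3/4}-4\Big|\sum_{i\le N}Y_i\Big|\to\infty\quad a.s.$$
The function $-1$ is isolated in $\mathbf F$. By Lemma 2(1), $\mathbf F_N(t)$ therefore shrinks to the function $1$, and Theorem 1 applies. $\square$

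**Proof of Theorem 3** The lower limit is given by Lemma 2(1).

For each affinely independent quadruple $f_0,\dots,f_3\in\mathbf F$, choose inputs as in Lemma 4 and closed balls $A_a$ of positive radius about $f_a$ satisfying (2). Since $\sum N^{-3/2}<\infty$, Lemma 4(1) and the Borel–Cantelli lemma give $|T_N|_\infty\to\infty$ almost surely. Countably many products of the corresponding open balls cover all affinely independent quadruples. We work on the event that $|T_N|_\infty\to\infty$ for each member of this cover.

Suppose a set $H_t$ from Lemma 2(3) contained four affinely independent functions. Then, for some member of the cover, $\mathbf F_N(t)$ would meet all four balls infinitely often. At those times $|T_N|_\infty\le t$, a contradiction. Hence, almost surely,
$$\text{every }H_t\text{ lies in an affine subspace of dimension at most two.} \tag{11}$$

The residuals $Y-f(X)$, $f\in H_t$, therefore span a subspace of $L^2(P)$ of dimension $m\le3$. Let $\zeta_1,\dots,\zeta_m$ be an orthonormal basis. Each residual has squared norm $\lambda^*$, so the Cauchy–Schwarz inequality gives
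$$\ell_f(Z)\le\lambda^*\sum_{j=1}^m\zeta_j(Z)^2\quad P\text{-a.s.}$$
This holds simultaneously on a countable dense subset of $H_t$, and by continuity on all of $H_t$. Taking expectations gives $\Phi(H_t)\le3\lambda^*$. Lemma 2(3), applied to a subsequence attaining $\limsup C_N$, gives the upper bound.

For sharpness, let $X$ be uniform on $\{1,2,3\}$, let $Y\sim N(0,\sigma^2)$ be independent of $X$, and let $f^p(x,w)=1\{x=w\}$ with $\mathbf W=\{1,2,3\}$. All three functions are optimal, with $\lambda^*=\sigma^2+1/3$. Theorem 4, whose proof does not use this example, gives
$$\limsup C_N=E\max\{Y^2,(Y-1)^2\}\ge1+\sigma^2\quad a.s. \tag{12}$$
The ratio $(1+\sigma^2)/(\sigma^2+1/3)$ tends to 3 as $\sigma\to0$. $\square$

**Proof of Theorem 4** Nondegeneracy makes any four distinct optimal functions affinely independent. By (11), each $H_t$ has at most three elements, and Lemma 2(3) gives the inequality "$\le$".

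For the reverse inequality we may assume that $\mathbf F^*$ has more than one element. The maximum is attained, by compactness, and it does not decrease when a repeated function is replaced by a new one. So it suffices to fix distinct $f_0,\dots,f_k\in\mathbf F^*$ with $k\in\{1,2\}$ and prove
$$\limsup C_N\ge\Phi(\{f_0,\dots,f_k\})\quad a.s.$$
Choose inputs $x_j$ for these functions, and let $\eta,t_0$ be given by Lemma 4.

*Step 1: near ties recur.* Suppose a finite signed measure $\nu$ on $\mathbf F^*$ annihilates $V^*$. Its total mass is zero, and by Lemma 3(1), $\int f(x)\,d\nu(f)=0$ for almost every $x$. Nondegeneracy, applied to its normalized positive and negative parts, forces $\nu=0$. Hence $V^*=C(\mathbf F^*)$.

In particular, $u(f)=\min_a\|f-f_a\|$ belongs to $V^*$. Lemma 4(2) thus applies to the closed balls $A_a$ about $f_a$ of any sufficiently small radius $\rho>0$, with the same $t_0$.

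*Step 2: a block of examples that closes the gaps.* Let $h(z)=(\ell_{f_a}(z)-\ell_{f_0}(z))_{a=1}^k$. The vector $h(Z)$ has mean zero and, by Assumption S, finite variance. By the Chung–Fuchs theorem [16], a random walk with such steps in dimension at most two is recurrent, and its path is almost surely dense in the closed group generated by the support of its steps.

This group is $\Re^k$. Otherwise there would be $\tau\ne0$ with $\tau\cdot h(Z)$ almost surely an integer. But given $X$, $\tau\cdot h(Z)$ is affine in $Y$ with slope $-2\sum_a\tau_a(f_a(X)-f_0(X))$. This slope is nonzero with positive probability, and $Y$ is conditionally atomless, so that is impossible.

Fix $\delta>0$. There is then an $n$ such that, with probability at least $3/4$, the first $n$ partial sums of the $h(Z_i)$ come within $\delta$, in $|\cdot|_\infty$, of every point of $[-t_0,t_0]^k$. Put
$$\omega_\rho(z)=\max_a\max_{f\in A_a}|\ell_f(z)-\ell_{f_a}(z)|.$$
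By dominated convergence, $E\omega_\rho\to0$ as $\rho\to0$. Choose $\rho$ small enough for Step 1, and $t_1$ large, so that $E\omega_\rho\le\delta$ and, with probability at least $3/4$,
$$\sum_{i\le n}\omega_\rho(Z_i)\le\delta,\qquad\sum_{i\le n}B(Z_i)\le t_1 .$$
Call a block of $n$ examples *favorable* if it satisfies these two inequalities and has the density property above. Favorable blocks have probability at least $1/2$.

*Step 3: conclusion.* By Step 1 and (R), almost surely (3) occurs infinitely often with a favorable block following. At such an $N$, choose $j\le n$ with
$$\Big|T_N+\sum_{i=1}^jh(Z_{N+i})\Big|_\infty\le\delta .$$
Between times $N$ and $N+j$, the increase in the minimum over $A_a$ is within $\delta$ of $\sum_{i\le j}\ell_{f_a}(Z_{N+i})$. Hence $|T_{N+j}|_\infty\le3\delta$.

Also $\Delta_N(\hat f_{N+j})\le\sum_{i\le j}B(Z_{N+i})\le t_1$. So (3) places $\hat f_{N+j}$ in $\bigcup_aA_a$ once $N^{1/4}>t_1$. Each $A_a$ therefore meets $\mathbf F_{N+j}(6\delta)$. Passing to convergent subsequences and applying Lemma 2(2), we obtain
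$$\limsup C_N\ge\Phi(\{f_0,\dots,f_k\})-E\omega_\rho-6\delta\ge\Phi(\{f_0,\dots,f_k\})-7\delta .$$
Let $\delta\to0$ along a sequence. $\square$

**Proof of Corollary 1** Let $p^*$ be a best architecture. If $p$ is selected infinitely often, then almost surely
$$\lambda^*(p)=\liminf C_N(p)\le\limsup C_N(p^*).$$
The right side is at most $3\lambda^*(p^*)$ by Theorem 3. By Theorem 2, it equals $\lambda^*(p^*)$ if $p^*$ has a unique optimal function. There are finitely many architectures, so eventually only those selected infinitely often appear.

For sharpness, compare the network in (12) with a network that always outputs a fixed $c\in(0,1)$. The measure for the latter tends to $\sigma^2+c^2<1+\sigma^2$, so it is selected infinitely often. The ratio $(\sigma^2+c^2)/(\sigma^2+1/3)$ tends to 3 as $\sigma\to0$ and $c\to1$. $\square$

**Proof of Theorem 5** Hoeffding's strong law [17] states that the average of an integrable symmetric kernel over all $d$-subsets of the sample converges almost surely to its mean. The convergence is uniform over a compact metric family of kernels that is continuous in its parameter and has an integrable envelope. To see this, cover the parameter set by finitely many balls on which the expected oscillation is small, and apply the law to the supremum and infimum over each ball.

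*Part 1.* The inequalities (4) hold for $\hat f_{N,-I}$ with $\ell_f(Z_i)$ and $B(Z_i)$ replaced by their sums over $I$. Also $E[C_{N,d}]=E[Q_{N-d}]$ by independence. The proof of Lemma 2, with the uniform Hoeffding law in place of (U), gives $\liminf C_{N,d}=\lambda^*$. It also gives Parts 2 and 3 of that lemma for $d\,C_{N,d}$, with $\ell_f(Z)$ replaced by $\sum_{i\le d}\ell_f(Z_i)$.

The proof of Theorem 1 uses Part 3 only when each $H_t$ is a singleton, and it now gives $C_{N,d}\to\lambda^*$. It uses Part 2 only to derive (6). We now obtain
$$\sum_{i\le d}\{\ell_{f'}(Z_i)-\ell_f(Z_i)\}\le s\quad a.s.$$
The summands are independent and identically distributed, so each is almost surely at most $s/d\le s$. The same argument applies to $s'$. Thus (6) still holds, and the rest of the proofs of Theorems 1 and 2 is unchanged.

*Part 2.* Put
$$e(I)=\Big\||I|^{-1}\sum_{i\in I}\ell(Z_i)-\lambda\Big\|_\infty,$$
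and let $U_{N,d}$ be the average of $e(I)$ over all $|I|=d$. The test error on $I$ is within $e(I)$ of $\lambda(\hat f_{N,-I})$, which is within $2e(I^c)$ of $\lambda^*$. Hence
$$|C_{N,d}-\lambda^*|\le U_{N,d}+2U_{N,N-d}.$$
For $m\le d$, the mean over $I$ is the average of the means over its $m$-subsets, so convexity of the norm gives $U_{N,d}\le U_{N,m}$. For each fixed $m$, Hoeffding's law now yields
$$\limsup_N|C_{N,d_N}-\lambda^*|\le3E[e(\{1,\dots,m\})]\quad a.s.$$
The right side tends to zero as $m\to\infty$ by (U), and (1) completes the proof. $\square$
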